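# Energy-Efficient Power and Rate Control from Acknowledgements Alone: Exact Capacity under Rare Noise Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint power and rate control is studied for a matched-filter CDMA uplink with Poisson traffic from an infinite population. Each terminal learns only whether its own packet was received. Peak power is finite, there is no common clock, and failed transmissions are discarded. The average delay must remain finite in the presence of rare noise bursts. It is shown that each traffic source has an additive size, determined by a one-player bidding problem. If the total size is below one, there is a protocol with finite average delay and energy under every noise process with finite average third moment. If it exceeds one, a fixed pattern of noise bursts with zero average power gives every protocol infinite average delay. For a sharp decoding threshold, the admissible load $\rho$ is bounded exactly by $1/e$, whereas static power control allows $1$. When, in addition, the peak power is small relative to the noise, the optimal energy and delay are found in closed form. The static noise rise $1/(1-\rho)$ becomes $e^\theta$, where $\theta e^{-\theta}=\rho$ and $\theta<1$. Under exponentially rare bursts, using less energy requires exponentially large delay.

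## 1. Introduction

Many wireless uplinks serve battery-powered terminals that wake up, deliver a packet and fall silent. Such a terminal has to select a power and a rate without knowing how congested the channel is. The designer needs to know how much of this traffic can be admitted, and at what cost in energy and delay.

Meshkati, Poor, Schwartz and Balan [1], [2] answered these questions for users who can hold their signal-to-interference-plus-noise ratio (SIR) at a target $\gamma^*$. Working with the bits-per-joule utility of [3], they assigned each user a size and showed that an equilibrium exists when the sizes sum to less than one. For small users with loose delay constraints, the size is $\lambda_k\gamma^*/f(\gamma^*)$. Here $\lambda_k$ is the source rate divided by the bandwidth, and $f$ is the packet success probability. A total size $\rho$ raises the received power from the noise level $\sigma^2$ to $\sigma^2/(1-\rho)$. This analysis, like its later extension [4], concerns a static operating point. In this work, interference comes only from packets that are still undelivered, and their only feedback is an acknowledgement. Failures then create interference, which creates further failures.

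Stability under such feedback has mostly been studied on the collision channel. Aldous [5] proved that binary exponential backoff is unstable at every positive arrival rate, and Goldberg and Lapinskas [6] proved the same for all backoff protocols. ALOHA with multipacket reception is treated in [7], and power ramping for saturated users in [8]. In [9], the spreading gain is adapted to the interference level. Telatar and Gallager [10] obtain stability with a receiver that accumulates signal until it can decode. We know of no earlier exact capacity or energy result for joint power and rate control with plain retransmissions and no interference measurements.

We prove that a size law holds in this setting, with different sizes.

- The size of user $k$ is $\lambda_k\kappa(f_k)$, for a constant $\kappa$ that depends only on that user's success function. Total size one is the exact boundary for finite delay under rare noise bursts, at every finite peak power (Theorem 2).
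- This size is between one and four times the static size. The factor is $e$ for a sharp decoding threshold, and it is explicit for a family of S-shaped functions (Theorem 1).
- For a sharp threshold and small peak power, a geometric ramp is asymptotically optimal in delay under such bursts. It is also optimal in energy among protocols with subexponential delay (Theorem 3).

The achievability results include constant noise, where they give stability in the sense of [5], [6]. The converses use deterministic noise bursts chosen independently of the protocol. We do not claim them for perfectly constant noise.

The proofs reduce the network to a version of *online bidding*. For a sharp threshold, the randomized geometric strategy and the optimality of its ratio $e$ are known [11]. The quantile representation in Lemma 2 and the role of the Lambert function also appear in work on bidding with predictions [12], [13]. The main new step is the reduction in both directions, for arbitrary waiting times, powers, rates and success functions.

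Section 2 gives the model. Section 3 treats one packet facing constant interference, and Section 4 connects that problem to the network. Admission control is settled in Section 5, and energy efficiency and delay in Section 6. Sections 7 and 8 contain numerical results and conclusions.

## 2. System Model

Packets have $M$ bits and the bandwidth is $B$. Time is divided into slots $t=0,1,\dots$ of length $M/B$, and the network starts empty. At the start of each slot, user $k\in\{1,\dots,K\}$ generates an independent Poisson number of packets with mean $\lambda_k>0$. Put $\lambda=\sum_k\lambda_k$. As in [5], [6], [10], every packet has its own transmitter, so a user represents a population of sporadic terminals.

An *attempt* with spreading gain $N\in\{1,2,\dots\}$ has rate $B/N$ and occupies $N$ consecutive slots. Its received power is $q\in(0,P]$, where $P<\infty$, and its energy is $x=Nq$. Channel gains are fixed and known.

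The noise power in slot $t$ is $\sigma^2+d(t)$, where $\sigma^2>0$ and $d(t)\ge0$ is a *disturbance*, such as interference from another cell. Let $I(t)$ be the total received signal power, and set
$$J(t)=\sigma^2+d(t)+I(t).$$
The SIR of an attempt is $x$ divided by the average of $J(t)-q$ over its slots. For constant interference, this is the matched-filter formula of [1].

An attempt of user $k$ with SIR $\gamma$ succeeds with probability $f_k(\gamma)$. The function $f_k$ is nondecreasing and right-continuous, with $f_k(0)=0$ and $f_k(\infty)=1$. We realize this by giving each attempt an independent threshold $\Gamma$ with distribution function $f_k$, and declaring success when $\gamma\ge\Gamma$. Failed attempts are discarded. Only two properties of reception will be used:

- **(R1)** If $J\le y$ throughout an attempt and $x\ge\Gamma y$, the attempt succeeds.
- **(R2)** If $J\ge y+P$ throughout an attempt and $x<\Gamma y$, the attempt fails.

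A *sharp threshold* means $f(\gamma)=\mathbf 1\{\gamma\ge\gamma^*\}$.

A terminal sees only negative acknowledgements until it leaves, so its choices can be drawn in advance. A *protocol* therefore specifies, for each user, a probability law on infinite schedules of nonoverlapping attempts, timed from the packet's arrival. Waiting times, powers and spreading gains may be dependent in any way. Each packet independently draws a schedule and follows it until its first success. Terminals never give up, in the sense that the scheduled energies have infinite sum. The protocol may depend on all system parameters, but terminals have no common clock.

Let $Q(t)$ be the number of packets present in slot $t$. The average delay, expressed through Little's law, and the average received energy per packet are
$$\bar D=\limsup_{n\to\infty}\frac1{\lambda n}\sum_{t<n}\mathbb E Q(t),\qquad
\bar E=\limsup_{n\to\infty}\frac1{\lambda n}\sum_{t<n}\mathbb E I(t).$$
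With channel gain $h$, the corresponding utility is $Bh/\bar E$ bits per joule. Since $I(t)\le PQ(t)$, we always have $\bar E\le P\bar D$.

We measure a disturbance by its average third moment,
$$\|d\|=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,d(t)^3.$$
For an integer $j\ge4$, a *$(j,Y)$-frame* consists of $j^3$ consecutive slots, with $d=2Y$ in the first $2j^2$ and $d=0$ in the rest. The *test disturbance* $d^\circ$ is the concatenation of the $(j,\tfrac12\ln^2j)$-frames for $j=4,5,\dots$. It vanishes outside a set of density zero and is $O(\ln^2t)$. All its positive powers have time average zero.

## 3. Power and Rate Control for One Packet

Fix a success function $f$. An *energy sequence* is a random sequence of positive numbers $x_1,x_2,\dots$ with infinite sum, independent of the thresholds $\Gamma_i$. For an interference level $y>0$, define
$$\tau(y)=\min\{i:x_i\ge\Gamma_i y\},\qquad W(y)=\sum_{i\le\tau(y)}x_i,\qquad C(y)=\mathbb EW(y).$$
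These quantities may be infinite, and they are nondecreasing in $y$. Multiplying the sequence by $s$ replaces $W(y)$ by $sW(y/s)$. Define
$$\kappa(f)=\inf_{\text{energy sequences}}\ \limsup_{y\to\infty}\frac{C(y)}y,\qquad
\kappa_0(f)=\inf_{\gamma>0}\frac{\gamma}{f(\gamma)}. \tag{1}$$
The second constant is the quantity $\gamma^*/f(\gamma^*)$ of [1].

The *ramp* with base $z>0$ and step $\theta>0$ is the sequence $x_i=ze^{\theta(i-1+U)}$, with $U$ uniform on $[0,1)$. Its terms have mean density $1/(\theta x)$ on $[z,\infty)$.

**Theorem 1.** *For every success function,*
$$\kappa_0\le\kappa\le\min\{4\kappa_0,\ e\,\mathbb E\Gamma\}.$$
*If $f(\gamma)=1-e^{-(\gamma/a)^m}$ with $a>0$ and $m\ge1$, then*
$$\kappa=\mathbb E\Gamma\cdot\inf_{\theta>0}\frac{(e^{m\theta}-1)^{1/m}}{\theta}. \tag{2}$$
*For a sharp threshold, $\kappa=e\gamma^*$, as in [11].*

*Proof.* If $C(y)<\infty$, then $\tau(y)<\infty$ almost surely, so $\mathbb E\sum_{i\le\tau(y)}f(x_i/y)=1$. Since $x_i\ge\kappa_0yf(x_i/y)$, we get $C(y)\ge\kappa_0y$.

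For a ramp,
$$\frac{C(y)}y=\frac1\theta\int_{z/y}^\infty\ \prod_{i\ge1:\ ue^{-i\theta}\ge z/y}\bigl(1-f(ue^{-i\theta})\bigr)\,du. \tag{3}$$
Take $\gamma$ with $p=f(\gamma)>0$, and put $g=e^\theta=(1-p/2)^{-1}$. For $y\ge z/\gamma$, the integrand is at most $(1-p)^n$ when $u\ge g^n\gamma$. The integral is therefore at most
$$\gamma\Bigl[g+(g-1)\sum_{n\ge1}g^n(1-p)^n\Bigr]=2\gamma.$$
As $\theta\ge p/2$, this gives $\kappa\le4\kappa_0$.

If $\mathbb E\Gamma<\infty$, dominated convergence shows that (3) tends to
$$\frac1\theta\int_0^\infty\prod_{i\ge1}\bigl(1-f(ue^{-i\theta})\bigr)\,du\le\frac{e^\theta}{\theta}\,\mathbb E\Gamma.$$
Taking $\theta=1$ gives $\kappa\le e\,\mathbb E\Gamma$. Evaluating the integral gives the upper bound in (2).

For the two matching lower bounds, normalize $a=1$ or $\gamma^*=1$. Let $S_i$ be the $\ell^m$ norm of $(x_1,\dots,x_i)$, with $m=\infty$ for a sharp threshold. Given the sequence, the first $i$ attempts fail with probability $1-f(S_i/y)$. Also,
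$$x_i/S_{i-1}\ge\nu\ln(S_i/S_{i-1})\qquad(i\ge2),$$
where $\nu$ is the infimum in (2), or $\nu=e$ when $m=\infty$.

Suppose, after rescaling, that $C(y)\le ry$ for all $y\ge1$. Then $S_i\to\infty$ almost surely, since otherwise $C(y)=\infty$ for large $y$. Fix $A>1$, and let $i_0$ be the first index with $S_i\ge A$. At level $2A$, attempt $i_0$ is made with conditional probability at least $1-f(1/2)>0$. Hence $\mathbb ES_{i_0}<\infty$. For $H>A^2$,
$$r\ln H\ge\int_1^H\frac{C(y)}{y^2}\,dy
\ge\mathbb E\sum_{i\ge2}\frac{x_i}{S_{i-1}}\int_{S_{i-1}/H}^{S_{i-1}}(1-f(u))\,du.$$
Keep only the terms with $A\le S_{i-1}\le H/A$. The logarithms telescope, and we obtain
$$r\ln H\ge\nu\bigl(\ln(H/A)-\mathbb E\ln S_{i_0}\bigr)\int_{1/A}^A(1-f(u))\,du.$$
Letting $H\to\infty$ and then $A\to\infty$ yields $r\ge\nu\,\mathbb E\Gamma$. ∎

Different users might incur their worst ratios $C(y)/y$ at different levels. The next lemma shows that this cannot help, because $\kappa$ also bounds a logarithmic average. Call a sequence *regular* if its terms are bounded below by a constant $\beta>0$ and $\sup_{y\ge1}\mathbb E(W(y)/y)^4<\infty$.

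**Lemma 1.** *Given $\alpha\ge1$ and $\varepsilon>0$, there are $A,H\ge2$, independent of $f$, with the following property. Suppose an energy sequence satisfies*
$$\hat C(y):=\mathbb E\min\{W(y),AH\}\le\alpha y\qquad(1\le y\le H),$$
*and put $r=\frac1{\ln H}\int_1^H\hat C(y)y^{-2}\,dy$. Then some regular sequence has $C(y)\le(r+\varepsilon)y$ for all $y\ge H$. In particular, $r\ge\kappa(f)-\varepsilon$.*

*Proof.* Choose $A\ge4\alpha$ and then $H$ so that $8\alpha^2/A+5A/\ln H\le\varepsilon$.

Form a *block* as follows. Start with the term $1$. Append the longest initial segment of a fresh copy of the sequence whose sum is at most $AH$ and whose terms are at least $\beta$. Choose $\beta\in(0,1]$ so that the last requirement shortens the segment with probability at most $1/(AH)$.

The total energy of a block is at most $2AH$. At a level $y\in[1,H]$, its expected cost is at most $1+\hat C(y)$. All its attempts fail with probability at most
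$$\Pr\{W(y)>AH\}+\frac1{AH}\le\frac{2\alpha y}{AH}.$$
At levels below $1$, its expected cost is thus at most $2\alpha$, and it fails with probability at most $1/(2H)$.

Concatenate independent blocks numbered $0,1,\dots$, multiplying block $i$ by $H^i$. Consider the level $H^my$, where $m\ge0$ is an integer and $1\le y<H$. The blocks before block $m$ cost at most $4AH^m$. Block $m$ has expected cost at most $H^m(1+\hat C(y))$. The later blocks have expected cost at most
$$\sum_{i\ge1}\frac{2\alpha y}{AH}(2H)^{1-i}\,2\alpha H^{m+i}=\frac{8\alpha^2}{A}H^my.$$
The ratio of cost to level is therefore at most $\hat C(y)/y+5A/y+8\alpha^2/A$.

Now multiply the whole sequence by $H^U$, with $U$ independent and uniform on $[0,1)$. At any level at least $H$, this averages the preceding bound against $dy/(y\ln H)$ on $[1,H)$. The result is at most $r+\varepsilon$.

The new sequence has all its terms at least $\beta$. Considering only the first term of each block, its cost satisfies
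$$\Pr\{W(y)>4AH^{n+2}y\}\le\prod_{\ell=0}^{n-1}\bigl(1-f(H^\ell)\bigr)\qquad(y\ge1,\ n\ge1).$$
Since $f(\infty)=1$, this decays faster than every geometric sequence. Regularity follows. ∎

For a sharp threshold, the noise term can be included exactly. For $0<\rho<1/e$, let $\theta(\rho)\in(0,1)$ solve $\theta e^{-\theta}=\rho$. We use the classical series [14]
$$e^{\theta(\rho)}=\sum_{n\ge0}\frac{(n+1)^{n-1}}{n!}\rho^n. \tag{4}$$

**Lemma 2.** *Assume a sharp threshold, $\rho=\lambda\gamma^*<1/e$ and $0<y_0<\sigma^2e^{\theta(\rho)}$. There are $\delta\in(0,\frac12]$ and $Y<\infty$ such that every energy sequence has a level $y\in[y_0,Y]$ with*
$$\sigma^2+\lambda\,\mathbb E\min\{W(y),Y\}\ge(1+3\delta)y. \tag{5}$$

*Proof.* Increasing $Y$ preserves the conclusion, so we may divide the energies by $\gamma^*$ and assume $\gamma^*=1$ and $\lambda=\rho$. Define the Abel polynomials
$$p_n(t)=(t+1)(t+1+n)^{n-1}/n!.$$
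Then $p_0=1$. For $n\ge1$, we have $p_n(-1)=0$ and $p_n'(t)=p_{n-1}(t+1)$, so $p_n(t)=\int_0^{t+1}p_{n-1}$.

Put $s=\sigma^2/(1+3\delta)$ and $r=\rho/[(1+\delta)(1+3\delta)]$. By (4), we can choose $\delta$ small and an integer $n_0\ge1$ so that
$$y_0<s\sum_{n\le n_0}r^np_n(0). \tag{6}$$
Let $Y_1=2(2/r)^{2n_0}y_0$ and $Y=Y_1/\delta$, and suppose that (5) fails throughout $[y_0,Y]$.

Starting with the first term at which the running sum exceeds $Y$, replace the terms by $Y_1,2Y_1,4Y_1,\dots$. At levels $y\le Y_1$, the new cost is at most $(1+\delta)\min\{W(y),Y\}$. The new sequence therefore satisfies
$$s+rC(y)\le y\qquad(y_0\le y\le Y_1). \tag{7}$$

Call a term a *record* if it is at least $y_0$ and exceeds all earlier terms. Let $\mu$ be the mean counting measure of the records, which has infinite total mass. Let $\xi(t)=\inf\{x:\mu([y_0,x])>t\}$.

At a level $y\ge y_0$, the packet pays for all records below $y$ and for one further record. The paid records form a submeasure of $\mu$ of mass $\mu([y_0,y))+1$. Its first moment is at least that of the lowest portion of $\mu$ with the same mass. Thus
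$$C(y)\ge\int_0^{\mu([y_0,y))+1}\xi(v)\,dv.$$
Use this in (7), first at $y=y_0$ and then with $y\downarrow\xi(t)$. We obtain
$$y_0\ge s+r\int_0^1\xi,\qquad
\xi(t)\ge s+r\int_0^{t+1}\xi\quad\text{whenever }\xi(t)<Y_1. \tag{8}$$

Since $\xi$ is nondecreasing, (8) gives $\xi(\frac12)\le2y_0/r$, and $\xi(t+\frac12)\le2\xi(t)/r$ whenever $\xi(t)<Y_1$. Hence $\xi(n_0)<Y_1$, and the second inequality in (8) holds on $[0,n_0]$. Induction on $i$ now gives
$$\xi(t)\ge s\sum_{n\le i}r^np_n(t)\qquad(0\le t\le n_0-i).$$
Insert the case $i=n_0-1$ into the first inequality in (8). The result contradicts (6). ∎

## 4. From One Packet to the Network

From now on, $W$ and $C$ refer to a typical packet, which belongs to user $k$ with probability $\lambda_k/\lambda$. Thus $\lambda C=\sum_k\lambda_kC_k$.

We compare the network with systems in which packets stop independently, an idea related to the externally jammed channel of [5]. If $Z$ is a sum of terms in $[0,P]$ over the points of a Poisson process, the standard Bernstein bounds state that, for $v>0$,
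$$\Pr\{Z\ge\mathbb EZ+v\}\le e^{-v^2/[2P(\mathbb EZ+v/3)]},\qquad
\Pr\{Z\le\mathbb EZ-v\}\le e^{-v^2/(2P\mathbb EZ)}. \tag{9}$$

Given regular sequences with a common lower bound $\beta$, the *spreading protocol* sends the attempts without pauses. An attempt of energy $x$ uses $N=\lceil x/P\rceil$ and $q=x/N$. If $P\le\beta$, then
$$1/q\le1/P+1/\beta\le2/P. \tag{10}$$

**Proposition 1.** *Suppose the sequences are regular and, for some $y_0>0$ and $\delta\in(0,\frac14)$,*
$$\sigma^2+\lambda C(y)\le(1-4\delta)y\qquad(y\ge y_0). \tag{11}$$
*There are $c_1,c_2>0$ such that, for every $P\le\min\{\beta,y_0\}$, the spreading protocol satisfies*
$$\sigma^2+\lambda\bar E\le y_0+c_1e^{-c_2/P}+c_1\|d\|/P,\qquad \bar D\le(1/P+1/\beta)\bar E.$$
*The disturbance may depend on the traffic in any way. If $d\equiv0$, the return time to the empty network has finite mean.*

*Proof.* The bound on $\bar D$ follows from (10), because every packet present is transmitting.

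By regularity and monotonicity, $m_4=\sup_{y\ge y_0}\mathbb E(W(y)/y)^4$ is finite. Put $V=\max\{1,128\lambda m_4/\delta\}$ and $\eta=\delta/V$. Fix a slot $t$ and a level $y\ge y_0$. Define the decreasing envelope
$$b(s)=\sqrt{y^2+\eta yP(t-s)}\qquad(0\le s\le t).$$
In the comparison system, a packet arriving in slot $s$ stops after attempt $\tau(b(s))$. Let $Z(s)$ be the total power in this system. It is a Poisson sum of terms in $[0,P]$.

*Step 1: the mean.* Fix $s$ and write $u=b(s)$. For a packet of age $a$ in slot $s$, put $v=Pa/u$. Then $b(s-a)\le u\sqrt{1+\eta v}$.

If $v\le V$, the stopping level is at most $(1+\delta)u$. Summing over these ages, their contribution to $\mathbb EZ(s)$ is at most
$$\lambda C((1+\delta)u)\le(1-3\delta)u-\sigma^2.$$

If $v>V$, then by (10) the packet is present only if $W(b(s-a))>uv/2$. Markov's inequality bounds this probability by $16m_4(1+v)^2/v^4\le64m_4/v^2$. These ages contribute at most
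$$\lambda P\sum_{a>Vu/P}\frac{64m_4u^2}{P^2a^2}\le\frac{128\lambda m_4u}{V}\le\delta u.$$
Thus $\sigma^2+\mathbb EZ(s)\le(1-2\delta)b(s)$.

*Step 2: concentration.* Let $G$ be the event that $\sigma^2+Z(s)\le(1-\delta)b(s)$ for all $s\le t$. Put $w=y/P\ge1$ and $c=\delta^2/2$. By (9),
$$\Pr(G^c)\le\sum_{n\ge0}e^{-c\sqrt{w^2+\eta wn}}
\le e^{-cw}+\frac2{\eta w}\int_w^\infty ve^{-cv}\,dv\le c_3e^{-cy/P}, \tag{12}$$
where $c_3$ does not depend on $t$, $y$ or $P$.

*Step 3: comparison.* Suppose $G$ holds and $d(s)\le\delta b(s)$ for all $s\le t$. We show by induction that $J(s)\le b(s)$. Assume this holds before slot $s$.

Take a packet that arrived in slot $s'$ and whose attempt $\tau(b(s'))$ was scheduled to end before slot $s$. Throughout that attempt, $J\le b(s')$. By (R1), the packet has also left the real network. Hence $I(s)\le Z(s)$, which gives $J(s)\le b(s)$. In particular, $J(t)\le y$.

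*Step 4: averaging.* The inequality $d(s)>\delta b(s)$ requires both $d(s)>\delta y$ and $t-s<d(s)^2/(\delta^2\eta yP)$. For fixed $s$ and $y$, it can therefore hold for at most $2d(s)^3/(\delta^3\eta y^2P)$ values of $t$. Consequently,
$$\frac1n\sum_{t<n}\Pr\{J(t)>y\}\le c_3e^{-cy/P}+\frac2{\delta^3\eta y^2P}\cdot\frac1n\sum_{s<n}\mathbb E\,d(s)^3.$$
Integrate over $y\ge y_0$ and let $n\to\infty$. This proves the bound on $\bar E$.

*Step 5: recurrence.* Let $d\equiv0$, and fix $y$ so large that the bound in (12) is at most $\frac12$. The number of comparison packets present in slot $t$ is Poisson with mean at most $2y/P$. Conditioning on there being none deletes points of the Poisson process, and so cannot reduce the probability of $G$. By Step 3, $\Pr\{Q(t)=0\}\ge\frac12e^{-2y/P}$ for every $t$. Empty slots are renewal times, so the elementary renewal theorem gives a finite mean return time. ∎

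The converse must allow arbitrary waiting times. It rests on a dichotomy. If packets spend their energy slowly, a noise burst delays them for a long time. If they spend it quickly, their retransmissions sustain the interference after the burst has ended.

**Proposition 2.** *Suppose a protocol satisfies (5) for some $y\le Y$ and $\delta\in(0,\frac12]$, and that $P\le\delta y$. The success functions are arbitrary. For each $j\ge4$, at least one of the following holds.*

*(i) In every $(j,Y)$-frame, the average of $\mathbb EQ(t)$ is at least $\delta yj/Y$.*

*(ii) In every $(j,Y)$-frame, the average of $\sigma^2+\mathbb EI(t)$ is at least*
$$y\,(1-2/j)\bigl(1-j^3e^{-\delta^2y/(4P)}\bigr).$$

*Proof.* Let $L$ be the number of slots from a packet's arrival through the scheduled end of attempt $\tau(y)$, with $L=\infty$ if $\tau(y)=\infty$. During the burst that opens the frame, $J\ge2Y\ge y+P$.

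Suppose first that $\lambda\Pr\{L>j^2\}\ge\delta y/Y$. By (R2), a packet with $L>j^2$ that arrives in the first $j^2$ slots of the frame remains for at least $j^2$ slots. The sum of $\mathbb EQ(t)$ over the frame is then at least $\delta yj^4/Y$. This gives (i).

Otherwise, (5) implies
$$\lambda\,\mathbb E\bigl[W(y)\mathbf 1\{L\le j^2\}\bigr]
\ge\lambda\,\mathbb E\min\{W(y),Y\}-\lambda Y\Pr\{L>j^2\}
\ge(1+2\delta)y-\sigma^2.$$
For a slot $t$ of the frame after the burst, let $Z(t)$ be the power that packets of age less than $j^2$ would send if each stopped after attempt $\tau(y)$. All these packets arrived within the frame. Summing over ages gives $\sigma^2+\mathbb EZ(t)\ge(1+2\delta)y$.

Put $z=(1+\delta)y-\sigma^2$. We claim that
$$\Pr\{Z(t)<z\}\le e^{-\delta^2y/(4P)}.$$
This is trivial if $z\le0$. Otherwise it follows from (9), since $(\mu-z)^2/\mu$ increases for $\mu\ge z$, while $\mathbb EZ(t)\ge z+\delta y$ and $z+\delta y\le2y$.

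With probability at least $1-j^3e^{-\delta^2y/(4P)}$, we therefore have $Z(t)\ge z$ in all these slots. On this event, argue by induction on $t$. If $J\ge y+P$ in all earlier slots of the frame, then by (R2) no packet counted in $Z(t)$ has left. Hence $I(t)\ge Z(t)$, and
$$\sigma^2+I(t)\ge(1+\delta)y\ge y+P.$$
This holds until the end of the frame, which gives (ii). ∎

## 5. Admission Control

Define the *size* of user $k$ by
$$\Phi_k=\lambda_k\,\kappa(f_k).$$

**Theorem 2.** *In the model of Section 2, fix any $\sigma^2>0$ and any finite peak power $P>0$.*

*(a) If $\sum_k\Phi_k<1$, there is a protocol with $\bar D<\infty$ and $\bar E<\infty$ under every disturbance with $\|d\|<\infty$. When $d\equiv0$, its return time to the empty network has finite mean.*

*(b) If $\sum_k\Phi_k>1$, every protocol has $\bar D=\infty$ under the test disturbance $d^\circ$, although $\|d^\circ\|=0$.*

*Proof.* Write $\kappa_k=\kappa(f_k)$, which is finite by Theorem 1.

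(a) Choose $\varepsilon>0$ with $\sum_k\lambda_k(\kappa_k+2\varepsilon)<1$. By (1) and rescaling, user $k$ has a sequence with $C_k(y)\le(\kappa_k+\varepsilon)y$ for all $y\ge1$. Lemma 1 replaces it by a regular sequence with $C_k(y)\le(\kappa_k+2\varepsilon)y$ for all large $y$. Then (11) holds for some $\delta$ and $y_0$. Apply Proposition 1 with peak power $\min\{P,\beta,y_0\}$.

(b) Choose $\varepsilon>0$ and $\delta\in(0,\frac12]$ with $\sum_k\lambda_k(\kappa_k-\varepsilon)>1+3\delta$. Take $A$ and $H$ from Lemma 1 with $\alpha=\max\{1,3/\min_k\lambda_k\}$. We claim that, for every $Y>0$, some $y\in[Y/(AH),Y/A]$ satisfies
$$\lambda\,\mathbb E\min\{W(y),Y\}\ge(1+3\delta)y.$$
By rescaling, it suffices to treat $Y=AH$. If the claim fails, then $\sum_k\lambda_k\hat C_k(y)<(1+3\delta)y$ on $[1,H]$. Each user's sequence then meets the hypothesis of Lemma 1. Integration against $dy/(y^2\ln H)$ gives $\sum_k\lambda_k(\kappa_k-\varepsilon)\le1+3\delta$, a contradiction.

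Apply the claim to frame $j$ of $d^\circ$, where $Y=\frac12\ln^2j$. The resulting level satisfies $y_j\ge\ln^2j/(2AH)$, so Proposition 2 applies for all large $j$. In case (i), the average backlog in the frame is at least $\delta j/(AH)$. In case (ii), it is at least $((1-o(1))y_j-\sigma^2)/P$, because $j^3e^{-\delta^2y_j/(4P)}\to0$. Both bounds tend to infinity, so $\bar D=\infty$. ∎

The access point can therefore decide admission by adding sizes, even when users have different codes. Raising the peak power does not move the boundary.

For a common sharp threshold, the boundary is $\lambda\gamma^*=1/e$. The ramp with $\theta=1$ and base $z\ge P$ is regular and has $C(y)\le e\gamma^*y$ for large $y$. By Proposition 1, this one protocol supports every load below the boundary, without knowledge of $\lambda$ or $\sigma^2$. Up to rounding, it keeps the power constant, randomizes the first spreading gain, and multiplies the gain by $e$ after each failure.

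## 6. Energy Efficiency and Delay

We now let $P\to0$ with $\sigma^2$ fixed. This is the spread-spectrum regime, in which each terminal is received well below the noise.

**Theorem 3.** *Suppose all users have the sharp threshold $\gamma^*$, and $\rho=\lambda\gamma^*<1/e$. Put $\theta=\theta(\rho)$ and*
$$E^*=\frac{\sigma^2(e^\theta-1)}{\lambda}.$$
*For every $\varepsilon\in(0,E^*)$, there are $c,c'>0$ such that the following hold for all sufficiently small $P$.*

*(a) The spreading protocol of a suitable ramp satisfies, under every disturbance,*
$$\bar E\le E^*+\varepsilon+c'\|d\|/P,\qquad P\bar D\le(1+\varepsilon)\bar E.$$

*(b) There is a deterministic periodic disturbance, bounded uniformly in $P$ and with $\|d\|\le e^{-c/P}$, under which every protocol satisfies*
$$\bar E\ge E^*-\varepsilon\qquad\text{or}\qquad\bar D\ge e^{c/P}.$$
*In either case, $P\bar D\ge E^*-\varepsilon$.*

*Proof.* (a) Take $\rho'\in(\rho,1/e)$, and put $\theta'=\theta(\rho')$ and $y_0=\sigma^2e^{\theta'}\rho'/\rho$. Use the ramp with base $\gamma^*y_0$ and step $\theta'$. At a level $y\ge y_0$, the packet pays for exactly the terms below $\gamma^*ye^{\theta'}$. Thus $W(y)/y$ is bounded, the ramp is regular, and
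$$\sigma^2+\lambda C(y)=\sigma^2+\frac{\rho\,(e^{\theta'}y-y_0)}{\theta'}=\frac{\rho}{\rho'}\,y.$$
So (11) holds. As $\rho'\downarrow\rho$, we have $(y_0-\sigma^2)/\lambda\to E^*$. Fix $\rho'$ close enough to $\rho$ and apply Proposition 1.

(b) Apply Lemma 2 with $y_0=\sigma^2e^\theta-\lambda\varepsilon/2$ to the energy sequence of a typical packet. The resulting $\delta$ and $Y$ depend on neither the protocol nor $P$. Let $d$ repeat a $(j,Y)$-frame with
$$j=\bigl\lfloor e^{\delta^2y_0/(16P)}\bigr\rfloor.$$
Then $\|d\|=16Y^3/j$. Also, $j^3e^{-\delta^2y/(4P)}\to0$ as $P\to0$, uniformly in $y\ge y_0$. Proposition 2 gives
$$\lambda\bar D\ge\delta y_0j/Y\qquad\text{or}\qquad\sigma^2+\lambda\bar E\ge(1-o(1))y_0,$$
uniformly over protocols. Take $c=\delta^2y_0/32$. The last assertion follows from $\bar E\le P\bar D$ and $Pe^{c/P}\to\infty$. ∎

Under the disturbance in (b), the term $\|d\|/P$ in (a) tends to zero, so the two bounds match. The optimal utility in this sense is
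$$u^*=\frac{Bh}{\sigma^2\gamma^*}\cdot\frac{\rho}{e^\theta-1}\quad\text{bits per joule}. \tag{13}$$
For small users with loose delay constraints, the equilibrium formula of [1] has $1-\rho$ in place of the last factor. That value is strictly larger, by (4).

The converses cover every profile of strategies, and hence every equilibrium of a game played with this information. We do not claim that the optimal ramp is itself an equilibrium.

## 7. Numerical Results

Table 1 evaluates Theorem 3, with utilities normalized by $Bh/(\sigma^2\gamma^*)$. The lack of interference measurements costs little at light load. Near capacity, it costs about two thirds of the energy efficiency. The optimal ramp step is below 4.35 dB at every admissible load.

**Table 1.** Optimal performance for a sharp threshold, compared with the static formulas.

| $\rho$ | Ramp step (dB) | Noise rise $e^\theta$ | Static rise | Utility (13) | Static utility |
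|---|---|---|---|---|---|
| 0.10 | 0.49 | 1.118 | 1.111 | 0.845 | 0.900 |
| 0.20 | 1.13 | 1.296 | 1.250 | 0.676 | 0.800 |
| 0.30 | 2.13 | 1.631 | 1.429 | 0.475 | 0.700 |
| 0.35 | 3.11 | 2.048 | 1.538 | 0.334 | 0.650 |
| $\to1/e$ | 4.34 | 2.718 | 1.582 | 0.214 | 0.632 |

In [1], the total utility of identical users is largest at load $1/2$. Here it is proportional to $\rho^2/(e^\theta-1)$, which is numerically largest at $\rho\approx0.27$.

The increase in size also occurs for smooth success functions. For $m=1,2,5,10$, formula (2) gives $\kappa/\kappa_0\approx1,\ 1.41,\ 1.91,\ 2.21$, respectively. For the common choice $f(\gamma)=(1-e^{-\gamma})^{100}$, Theorem 1 gives $7.55\le\kappa\le14.11$. With $B=5$ MHz, any total source rate below 354 kbps can then be carried with finite average delay.

## 8. Conclusions

We have determined, apart from its boundary, the admission region of an infinite-population CDMA uplink whose terminals control power and rate from acknowledgements alone and must tolerate rare noise bursts. The region is described by additive sizes, each given by a bidding problem for one packet. For a sharp threshold, the capacity is $1/e$ of the static value. In the spread-spectrum regime, a geometric ramp asymptotically attains both the least delay and the least energy compatible with subexponential delay. The capacity under perfectly constant noise, for which Theorem 2(a) gives a positive lower bound, remains open.
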